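# Fast Returns to Every State Force Slow Convergence to Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an irreducible aperiodic Markov chain on $n$ states, let $\gamma$ be the second largest eigenvalue modulus, and let $\rho$ be the slowest geometric decay rate among the tails of the return times. Glynn proposed the bound $\gamma\le\rho$ as a tool for choosing a warm-up period. We show that a small $\rho$ in fact forces a large $\gamma$. First, $\max(\gamma,\rho)\ge (n-1)/(n+1)$, which is sharp for every $n\ge2$. Thus the proposed bound fails for every chain for which it would give a better rate. Second, when $n(1-r)\to\infty$, the largest spectral gap compatible with $\rho\le r$ is asymptotic to $2\pi^2\kappa(r)/n^2$, for an explicit function $\kappa$. Third, for large $n$ we determine this largest gap, up to absolute constants, for all $r$.

## 1 Introduction

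To choose the warm-up period of a steady-state simulation analytically, one needs the rate at which the simulated process forgets its initial state. Let $X$ be an irreducible aperiodic discrete-time Markov chain on $n\ge2$ states. Write $P$ for its transition matrix and $1,\lambda_2,\ldots,\lambda_n$ for the eigenvalues. From the worst initial state, the total variation distance to stationarity decays at the geometric rate

$$\gamma\triangleq\max_{j\ge2}|\lambda_j|.$$

Return times are often easier to estimate than eigenvalues. Let $T(y)=\inf\{k\ge1:X_k=y\}$, let $\beta(y)$ be the radius of convergence of $\mathrm E_yz^{T(y)}$, and put

$$\rho\triangleq\max_y\beta(y)^{-1}.$$

Theorem 1 of Glynn [5] asserts that $\gamma\le\rho$. The martingale argument given there applies to positive eigenvalues, and so covers, for instance, lazy reversible chains. It does not apply to negative or complex eigenvalues, because it cancels a factor $\mathrm E_y\lambda^{-T(y)}-1$ that can then vanish.

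One might hope to rescue the bound by restricting the class of chains, or by replacing $\rho$ with a function of $\rho$ and $n$. Every such result is limited by

$$G_n(r)\triangleq\sup\{1-\gamma:\rho\le r\},\qquad 0<r<1,$$

where the supremum is over irreducible aperiodic chains on $n$ states. This function is nondecreasing in $r$. Independent uniform sampling has $\rho=1-1/n$ and $\gamma=0$, so $G_n(r)=1$ for $r\ge1-1/n$. Our subject is what happens below that value.

In section 2 we prove that

$$G_n\Big(\frac{n-1}{n+1}\Big)=\frac2{n+1}.$$

Consequently the inequality $\gamma\le\rho$ can never certify a rate below $(n-1)/(n+1)$, on any class of chains. Section 3 contains the main result: if $n(1-r)\to\infty$, then

$$G_n(r)\sim\frac{2\pi^2\kappa(r)}{n^2},$$

where $\kappa(r)$ is explicit and of order $r/(1-r)$. In particular, if $\rho$ stays bounded away from 1, the relaxation time $(1-\gamma)^{-1}$ is at least of order $n^2$. Section 4 connects this regime with that of independent sampling. For all sufficiently large $n$ and all $r<1-1/n$,

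$$G_n(r)\asymp\min\Big\{1,\frac{r\log(2+1/\epsilon)}{n\epsilon}\Big\},\qquad \epsilon\triangleq n(1-r)-1. \tag{1}$$

Throughout, the constants implied by $O(\cdot)$ and $\asymp$ are absolute.

## 2 The Smallest Rate That Return Times Can Certify

Let $Q_y$ be the matrix obtained from $P$ by deleting row and column $y$. For $k\ge1$,

$$\mathrm P_y(T(y)>k)=\sum_{x,x'\ne y}P_{yx}(Q_y^{k-1})_{xx'}.$$

Every $x\ne y$ can be reached from $y$ before time $T(y)$, so this probability has the same exponential rate as the norm of $Q_y^k$. Hence $\beta(y)^{-1}$ is the spectral radius of $Q_y$.

The characteristic polynomial $p(\lambda)=\det(\lambda I-P)$ satisfies

$$p'(\lambda)=\sum_y\det(\lambda I-Q_y). \tag{2}$$

For real $\lambda>\gamma$ we may also write

$$p'(\lambda)=(1-R(\lambda))\prod_{j\ge2}(\lambda-\lambda_j),\qquad R(\lambda)\triangleq\sum_{j\ge2}\frac{1-\lambda}{\lambda-\lambda_j}, \tag{3}$$

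and the product is positive. Each term of (2) is nonnegative for $\lambda\ge\rho$. Therefore

$$R(\lambda)\le1\quad\text{whenever }\lambda\ge\rho\text{ and }\lambda>\gamma. \tag{4}$$

Put $r_n=(n-1)/(n+1)$, and suppose that $\rho\le r_n$ and $\gamma<r_n$. Since $\operatorname{Re}(1-w)^{-1}>1/2$ for $|w|<1$,

$$R(r_n)>\frac{(n-1)(1-r_n)}{2r_n}=1.$$

This contradicts (4). So $\rho\le r_n$ implies $\gamma\ge r_n$.

To see that this is sharp, let $C$ be the cyclic shift on $\mathbb Z_n$, let $\Pi$ have all entries $1/n$, and take

$$P=aC+(1-a)\Pi,\qquad 0<a<1.$$

The eigenvalues other than 1 are $ae^{2\pi ij/n}$, $1\le j<n$. Thus $\gamma=a$ and

$$p(\lambda)=(\lambda-1)\sum_{k=0}^{n-1}a^{n-1-k}\lambda^k.$$

All coefficients of $p$ except the leading one are negative, so $p'$ has exactly one positive zero. By symmetry and (2), each $Q_y$ has characteristic polynomial $p'/n$. By the Perron–Frobenius theorem, that zero is therefore $\rho$. Finally,

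$$p'(a)=\tfrac n2a^{n-2}\big((n+1)a-(n-1)\big).$$

Hence $\rho=\gamma$ when $a=r_n$, and $\rho<\gamma$ when $a>r_n$. This gives our first result.

**Theorem 1** *For an irreducible aperiodic chain on $n\ge2$ states, $\rho\le(n-1)/(n+1)$ implies $\gamma\ge(n-1)/(n+1)$. In particular, $\gamma\le\rho$ is false for every such chain with $\rho<(n-1)/(n+1)$. For each $n\ge2$ there is a chain with positive transition probabilities and $\gamma=\rho=(n-1)/(n+1)$.*

The half-plane estimate used above is the one behind the lower bound on Kemeny's constant; see Hunter [7]. For reversible chains a stronger restriction is elementary. Choose $y$ with stationary probability at most $1/n$. The Rayleigh quotient of $Q_y$ at the constant vector then gives $\rho\ge1-1/(n-1)$. Smaller values of $\rho$, which we study next, occur only without reversibility.

## 3 A Sharp Lower Bound on the Second Eigenvalue

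Write

$$b=\frac1{1-r},\qquad\theta=\log\frac1r,\qquad\eta=\frac bn.$$

In this section $\eta\to0$, and all estimates are uniform in $r$. We shall show that any chain with $\rho\le r$ has an eigenvalue like that of a noisy cycle, and then find the noisiest cycle allowed.

We first define the constant. For $\ell=1,2,\ldots$ let

$$M_\ell=\frac1{1-r^\ell},\qquad W_\ell=\frac{\ell r^\ell}{(1-r^\ell)^2},$$

and set $(M_\infty,W_\infty)=(1,0)$. Let $\mathcal K$ be the convex hull of these points, which is compact, and put

$$\kappa(r)\triangleq\max_{(M,W)\in\mathcal K}\frac W{M^3}. \tag{5}$$

The ratio $W_\ell/M_\ell=\ell/(r^{-\ell}-1)$ decreases in $\ell$ and equals $\ell M_\ell-\ell$. Hence

$$W_\ell\le rbM_\ell,\qquad \ell M_\ell\le\ell+b. \tag{6}$$

For $\ell=\lceil1/\theta\rceil$ we have $r^{\ell-1}\ge e^{-1}$ and $\ell/b\ge1-r^\ell\ge1-e^{-1}$. Since $W_\ell/M_\ell^3=\ell r^\ell(1-r^\ell)$, this and (6) give

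$$rb/7\le\kappa(r)\le rb. \tag{7}$$

The points $(M_\ell,W_\ell)$ lie on the graph of $H/\theta$, where

$$H(M)=M(M-1)\log\frac M{M-1}=M-\frac12-\sum_{k\ge1}\frac{M^{-k}}{(k+1)(k+2)}$$

is increasing and concave. So a maximizer $(M^*,W^*)$ in (5) lies on the segment joining the points with two consecutive indices $\ell^*,\ell^*+1$. Moreover,

$$M^*\asymp1,\qquad W^*\asymp rb,\qquad\ell^*=O(b). \tag{8}$$

The first two statements follow from (6) and (7). For the third, if $\ell^*\ge b$ then $rb/7\le W^*\le W_{\ell^*}\le3\ell^*re^{-(\ell^*-1)/b}$, which bounds $\ell^*/b$.

Concavity also places $\mathcal K$ below the graph of $H/\theta$. Substituting $M=1/(1-u)$, we get

$$\theta\kappa(r)\le c_*\triangleq\max_{0<u<1}u(1-u)\log(1/u)=0.260\ldots \tag{9}$$

The numbers $r^\ell$ become dense in $(0,1)$ as $r\to1$, so $\theta\kappa(r)\to c_*$ in that limit.

The set $\mathcal K$ enters through renewal theory. Let $A$ be a nonnegative matrix of spectral radius at most $r$, and fix an index $x$. Let $f_k$ be the total weight of the paths of length $k\ge1$ from $x$ to $x$ with no intermediate visit to $x$, and let $f(z)=\sum_kf_kz^k$. For $0\le z<1/r$, the series $\sum_k(A^k)_{xx}z^k=\sum_mf(z)^m$ is finite. Thus $f(z)<1$ there, and $\sum_kf_kr^{-k}\le1$. If $A'$ is $A$ with row and column $x$ deleted, Cramer's rule gives

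$$\frac{\det(I-zA)}{\det(I-zA')}=1-f(z),\qquad|f(z)|<1\quad\text{for }|z|<1/r. \tag{10}$$

Now set

$$M=\sum_{k\ge0}(A^k)_{xx}=\frac1{1-f(1)},\qquad W=\sum_{k\ge1}k(A^k)_{xx}=M^2f'(1).$$

We claim that

$$(M,W')\in\mathcal K\quad\text{for some }W'\ge W. \tag{11}$$

Let $\Lambda$ equal $k$ with probability $f_kr^{-k}$, and equal $\infty$ with the remaining probability. Then $1/M=\mathrm E(1-r^\Lambda)$. The weights $\alpha_k=M(1-r^k)\mathrm P(\Lambda=k)$, $1\le k\le\infty$, sum to one and satisfy $\sum_k\alpha_kM_k=M$. A decreasing and an increasing function of $\Lambda$ have nonpositive covariance, so

$$\sum_k\alpha_kW_k=M^2\,\mathrm E\Big[\frac{\Lambda r^\Lambda}{1-r^\Lambda}\Big]\mathrm E[1-r^\Lambda]\ge M^2\,\mathrm E[\Lambda r^\Lambda]=W,$$

where $\Lambda r^\Lambda=0$ when $\Lambda=\infty$. This proves (11).

Suppose now that $\rho\le r$. We next show that

$$\text{every zero of }p'\text{ has modulus at most }r. \tag{12}$$

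Let $D_y(z)=\det(I-zQ_y)$, and let $D_{xy}$ be the corresponding determinant with two distinct states $x,y$ deleted. None of these functions vanishes in $|z|<1/r$, so each has a continuous argument there that is zero at the origin. By (10), both $\arg D_x$ and $\arg D_y$ differ from $\arg D_{xy}$ by less than $\pi/2$. Thus, at each $z$, the arguments of all the $D_y(z)$ lie in an interval of length less than $\pi$. It follows that $\sum_yD_y(z)\ne0$, and (2) gives (12).

We shall use the following expansion twice. Given a list $\zeta_1,\ldots,\zeta_n$, closed under conjugation and with $|\zeta_j|\le r$, define

$$h(s)=\sum_j\log\frac{e^s-\zeta_j}{1-\zeta_j},\qquad L=\sum_j\frac1{1-\zeta_j},\qquad V=\sum_j\frac{\zeta_j}{(1-\zeta_j)^2}.$$

Since $\operatorname{Re}(1-\zeta_j)\ge1/b$, we have $\sum_j|1-\zeta_j|^{-2}\le bL$. If $|s|\le1/(4b)$, then $|e^s-1|\le|1-\zeta_j|/2$, so

$$h'''(s)=\sum_j\frac{\zeta_je^s(e^s+\zeta_j)}{(e^s-\zeta_j)^3}=O(rb^2L).$$

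Consequently

$$|V|\le rbL,\qquad h(s)=Ls-\tfrac12Vs^2+O(rb^2L|s|^3)\quad\text{for }|s|\le1/(4b). \tag{13}$$

For the upper bound on $G_n(r)$, take as the list the zeros of $p'$ together with 0, as (12) permits. By (2),

$$e^{h(s)}=\frac{e^sp'(e^s)}{p'(1)}=\sum_yw_y\exp\Big(ns+\sum_{k\ge1}\frac{1-e^{-ks}}k\operatorname{tr}Q_y^k\Big),$$

where the weights $w_y=D_y(1)/p'(1)$ are positive and sum to one. Put

$$L_y=1+\sum_{k\ge0}\operatorname{tr}Q_y^k,\qquad V_y=\sum_{k\ge1}k\operatorname{tr}Q_y^k.$$

Differentiating twice at $s=0$ yields

$$L=\sum_yw_yL_y,\qquad V=\sum_yw_yV_y-\sum_yw_y(L_y-L)^2\le\sum_yw_yV_y.$$

Each $(L_y,V_y)$ is the sum of $(1,0)$ and $n-1$ pairs of the kind covered by (11). By convexity, $L=nM$ and $V\le nW$ for some $(M,W)\in\mathcal K$. Hence

$$L\ge n,\qquad V/L^3\le\kappa(r)/n^2. \tag{14}$$

Let $v=V/L^2$, so that $|v|\le r\eta$. For $|u|\le8$ and small $\eta$, (13) gives

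$$e^{h(u/L)}=e^u(1-vu^2/2)+O(r\eta^2).$$

Integrating from 0 and using $p(1)=0$, we obtain

$$\frac{L\,p(e^{u/L})}{p'(1)}=e^u-1-\frac v2\big[e^u(u^2-2u+2)-2\big]+O(r\eta^2).$$

By Rouché's theorem, the left side has a zero $u^*=2\pi i+O(r\eta)$. The bracket equals $-4\pi^2-4\pi i$ at $u=2\pi i$, so substitution gives

$$\operatorname{Re}u^*=-2\pi^2v+O(r\eta^2).$$

The number $e^{u^*/L}$ is a nonreal eigenvalue of $P$. Using (14) and (7), we conclude that

$$1-\gamma\le-\frac{\operatorname{Re}u^*}L=\frac{2\pi^2V}{L^3}+O\Big(\frac{r\eta^2}n\Big)\le(1+O(\eta))\frac{2\pi^2\kappa(r)}{n^2}. \tag{15}$$

It remains to construct a matching chain. Cut a directed $n$-cycle into consecutive blocks, of lengths $\ell_1,\ell_2,\ldots$. The chain advances deterministically inside each block. From the last state of block $i$, it returns to the first state of that block with probability $r^{\ell_i}$, and otherwise enters the next block.

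To choose the lengths, write

$$(M^*,W^*)=t(M_{\ell^*},W_{\ell^*})+(1-t)(M_{\ell^*+1},W_{\ell^*+1}).$$

Use one block of length one, $\lfloor t(n-1)/\ell^*\rfloor$ blocks of length $\ell^*$, and $\lfloor(1-t)(n-1)/(\ell^*+1)\rfloor$ blocks of length $\ell^*+1$. The $O(b)$ states left over, if any, form one more block.

The chain is irreducible, and the block of length one makes it aperiodic. The only simple cycles in its graph are the block loops and the full cycle. Deleting any state destroys the full cycle, and each block loop has spectral radius $r$. Hence $\rho\le r$. Expanding the determinant over cycles gives

$$p(\lambda)=q(\lambda)-q(1),\qquad q(\lambda)=\prod_i(\lambda^{\ell_i}-r^{\ell_i}).$$

Now take as the list in (13) the zeros of $q$, so that $e^{h(s)}=q(e^s)/q(1)$. A block of length $\ell$ contributes $\ell M_\ell$ to $L$ and $\ell W_\ell$ to $V$. By (6) and (8), $L=nM^*+O(b)$ and $V=nW^*+O(rb^2)$. Thus

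$$L\asymp n,\qquad V\asymp rbn,\qquad V/L^3=(1+O(\eta))\kappa(r)/n^2. \tag{16}$$

We must control every eigenvalue $\lambda\ne1$ near the unit circle. Write $\lambda=e^s$, with $s=-\sigma+i\xi$ and $|\xi|\le\pi$. We need only consider $0\le\sigma\le2\pi^2V/L^3=O(r\eta/n)$. Then $|\lambda|>r$, and $h(-\sigma)=O(r\eta)$ by (13).

Each factor of $q$ satisfies $|\lambda^\ell-r^\ell|\ge|\lambda|^\ell-r^\ell$. Apply this to all factors except one of length one, and use $q(\lambda)=q(1)$. We find

$$1+\frac{2r|\lambda|(1-\cos\xi)}{(|\lambda|-r)^2}=\frac{|\lambda-r|^2}{(|\lambda|-r)^2}\le\frac{q(1)^2}{q(|\lambda|)^2}=e^{-2h(-\sigma)}=1+O(r\eta).$$

As $|\lambda|-r\le1/b$, this forces $b^2\xi^2=O(\eta)$, and hence $b|s|=o(1)$. By (13) and (16),

$$h(s)=Ls-\tfrac12Vs^2+o(V|s|^2)=Ls(1+o(1)).$$

But $e^{h(s)}=1$ and $s\ne0$, so $h(s)$ is a nonzero multiple of $2\pi i$. Therefore $|s|\ge(1-o(1))2\pi/L$, and in particular $\sigma=o(|s|)$. The equation $\operatorname{Re}h(s)=0$ now gives

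$$\sigma=(1+o(1))\frac{V|s|^2}{2L}\ge(1-o(1))\frac{2\pi^2V}{L^3}.$$

By (16), this chain has $1-\gamma\ge(1-o(1))2\pi^2\kappa(r)/n^2$, which matches (15). We have proved the following.

**Theorem 2** *Let $r\in(0,1)$ vary with $n$ in any way such that $n(1-r)\to\infty$. Then, with $\kappa$ defined by (5),*

$$G_n(r)=(1+o(1))\frac{2\pi^2\kappa(r)}{n^2}.$$

*If also $r\to1$, then $n^2(1-r)G_n(r)\to2\pi^2c_*\approx5.14$, where $c_*$ is given by (9).*

For $r\le1/4$ we have $\kappa(r)=r(1-r)$, so the lazy cycle $rI+(1-r)C$ is asymptotically extremal. Indeed, the edge of $\mathcal K$ joining the points with indices 1 and 2 has slope $(1+r^2)/(1-r^2)\ge3W_1/M_1$. Hence $\mathcal K$ lies below the tangent at $M_1$ to the convex curve $W=W_1(M/M_1)^3$. For $r$ near 1, the construction instead uses long loops, each repeated with probability about $0.236$.

The expression $2\pi^2V/L^3$ is the familiar approximation to the damping rate of a noisy cycle whose period has mean $L$ and variance $V$. The point of (15) is that it holds with no cyclic structure assumed. Meyn and Tweedie [9] and Baxendale [4] bound convergence rates in the other direction, from a drift condition for one small set together with an aperiodicity condition. The closest lower bounds on $\gamma$ that we know are those of Kirkland [8], whose hypothesis is on the girth of the transition graph. Bakhtin and Bunimovich [3] compare the spectral radii of the $Q_y$ as escape rates. The zeros of $p'$ are the subject of conjectures of Monov and Johnson; see Hoover et al. [6], which also discusses the identity $p'=n\det(\lambda I-Q_y)$ for circulants.

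## 4 The Transition to Rapid Convergence

We now prove (1). By Theorem 2 and (7), it holds whenever $\epsilon\ge\epsilon_1$, for a large absolute constant $\epsilon_1$. We shall prove it for $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le1/2$ is a small absolute constant. Monotonicity of $G_n$ then gives $G_n(r)\asymp1/n$ for $\epsilon_0\le\epsilon\le\epsilon_1$ and large $n$, as required.

Put $z=1/r$, so that $1<z\le1+2/n$ for $n\ge6$, and let

$$\varphi(w)=\sum_{j\ge2}\frac1{1-w\lambda_j}.$$

If $\gamma<r$, then by definition

$$\varphi(z)=\Big(\frac n{1+\epsilon}-1\Big)R(r). \tag{17}$$

For the upper bound, suppose that $\rho\le r$, and set $\delta=1-\gamma$ and $N=n\delta$. We must show that $N=O(\epsilon^{-1}\log(1/\epsilon))$, so we may assume $N\ge6$. Then $\gamma<r$, and (4) and (17) give $\varphi(z)<n/(1+\epsilon)$.

Expand $\varphi(1-\delta+u)=\sum_k\varphi_ku^k$. The function

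$$\varphi(w)+\frac1{1-w}=\sum_{k\ge0}w^k\operatorname{tr}P^k$$

has nonnegative coefficients, so $\varphi_0\ge n-1/\delta$ and $\varphi_k\ge-\delta^{-k-1}$. Also, $\varphi$ is analytic with positive real part in the disc of radius $2\delta$ about $1-\delta$. Carathéodory's coefficient inequality therefore gives $|\varphi_k|\le2\varphi_0(2\delta)^{-k}$ for $k\ge1$.

We evaluate the series at $u=z-1+\delta\le\delta(1+2/N)\le4\delta/3$. Use the first bound on $\varphi_k$ for $1\le k\le K=\lceil3\log N\rceil$, and the second for $k>K$. Then

$$\varphi(z)\ge\Big(n-\frac1\delta\Big)\Big(1-\frac4N\Big)-\frac K\delta\Big(1+\frac2N\Big)^K=n\Big(1-O\Big(\frac{\log N}N\Big)\Big).$$

Thus $\epsilon=O(N^{-1}\log N)$, which is the desired bound.

For the lower bound we need a chain that avoids its starting point for a logarithmic number of relaxation times. We use a random walk on $\mathbb Z_n$ with random generators, in the manner of Alon and Roichman [2]. Let $m\ge1$ be an integer, and now put

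$$N=n/m,\qquad d=\lceil32\log N\rceil,\qquad\alpha=10^{-4}.$$

Below, $o(\cdot)$ refers to $N\to\infty$, uniformly in $m$ and in $z\in(1,1+2/n]$.

Choose $g=(g_1,\ldots,g_d)$ uniformly from $\mathbb Z_n^d$. Given $g$, a jump is $J=g_I+U$, where $I$ and $U$ are independent and uniform on $\{1,\ldots,d\}$ and $\{0,\ldots,m-1\}$. The walk moves by $1+J$ with probability $1/m$, and by 1 otherwise. With $\omega=e^{2\pi i/n}$ and $\chi_j=\mathrm E(\omega^{jJ}\mid g)$, its eigenvalues are

$$\omega^j\Big(1-\frac1m+\frac{\chi_j}m\Big),\qquad-n/2<j\le n/2.$$

Let $E_1$ be the event that $|\chi_j|\le1/2$ for all $j\ne0$. For $|j|\ge N$ this inequality is automatic, since $|\mathrm E\omega^{jU}|\le N/(2|j|)$. For each other $j\ne0$, Hoeffding's inequality, applied to the real and imaginary parts of $d^{-1}\sum_i\omega^{jg_i}$, bounds the failure probability by $4e^{-d/16}$. So $\mathrm P(E_1)\ge1-8/N$. On $E_1$ we have $\gamma\le1-1/(2m)$. The walk, being doubly stochastic, is then irreducible and aperiodic.

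To compute $\varphi(z)$, set $t=z(1-1/m)$, $\mu=1/(1-t)$ and $c=z\mu/m$. Then

$$m\le\mu=m(1+O(1/N)),\qquad1\le c=1+O(1/N).$$

Take independent variables $\Gamma_i$ with $\mathrm P(\Gamma_i=k)=(1-t)t^k$ for $k\ge0$, and jumps $J_i=g_{I_i}+U_i$ built from independent copies of $(I,U)$. Define

$$S_k=k+\sum_{i=0}^k\Gamma_i+\sum_{i=1}^kJ_i,\qquad u_k=n\,\mathrm P(S_k\equiv0\mid g),$$

where congruences are modulo $n$. Write $\psi_j=\mathrm E\omega^{j\Gamma_0}=(1-t)/(1-t\omega^j)$. The term of $\varphi(z)$ with index $j$ equals $\mu\psi_j/(1-c\psi_j\omega^j\chi_j)$. Expanding it geometrically and summing over $j\ne0$ gives, on $E_1$,

$$\varphi(z)=\mu\sum_{k\ge0}c^k(u_k-1). \tag{18}$$

Since $t^n\le e^{2-N}$, we have $\mu u_0=n/(1-t^n)=n+o(m)$. The most likely residue of $\Gamma_0$ is 0, so Parseval's identity gives $\sum_j|\psi_j|^2\le u_0=O(N)$. Hence $|u_k-1|=O(N2^{-k})$ on $E_1$ for $k\ge1$, and the terms with $k>d$ contribute $o(m)$ to (18).

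For $1\le k\le d$, write $S_k=v\cdot g+Z_k$, where $v_i$ counts the uses of $g_i$. The nonnegative integer $Z_k$ is independent of $(v,g)$ and has mean $O(dm)$. Given $v$, the element $v\cdot g$ is uniform on the subgroup generated by $\gcd(v)$. Thus, for every $x$,

$$n\,\mathrm P(v\cdot g\equiv x\mid v)\le\gcd(v)\le k. \tag{19}$$

Consider first $\alpha d<k\le d$. The number of coordinates with $v_i=1$ has mean $k(1-1/d)^{k-1}\ge k/e$, and it changes by at most 2 when one of $I_1,\ldots,I_k$ is changed. By the bounded differences inequality, it is zero with probability at most $e^{-k/15}$. When it is positive, $\gcd(v)=1$. So (19) gives

$$\mathrm Eu_k\le1+ke^{-k/15}.$$

Consider next $1\le k\le\alpha d$. The number of possible vectors $v$, over all these $k$, is at most

$$\binom{d+\lfloor\alpha d\rfloor}{d}\le(2e/\alpha)^{\alpha d}\le N^{1/4}.$$

Let $E_2$ be the event that none of them satisfies $v\cdot g+x\equiv0$ for an integer $0\le x\le n/\sqrt N$. By (19), $\mathrm P(E_2)\ge1-2dN^{-1/4}$. On $E_2$, the variable $u_k$ equals

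$$u_k'=n\,\mathrm P(S_k\equiv0,\ Z_k>n/\sqrt N\mid g).$$

By (19) and Markov's inequality, $\mathrm Eu_k'=O(d^2/\sqrt N)$.

It follows that the nonnegative variable

$$Y=\sum_{1\le k\le\alpha d}u_k'+\sum_{\alpha d<k\le d}u_k$$

has mean at most $(1-\alpha)d+1+o(1)$. For large $N$, Markov's inequality gives $Y\le(1-\alpha/2)d$ with probability at least $\alpha/3$. We may therefore fix a $g$ for which this inequality, $E_1$ and $E_2$ all hold. For this $g$,

$$\sum_{k=1}^dc^k(u_k-1)\le c^dY-d\le-\alpha d/2+o(1).$$

Substitution in (18) shows that, for all $N$ at least some absolute constant $N_0>6$,

$$\varphi(z)\le n-1-\alpha m\log N.$$

Suppose that $N\ge N_0$ and $\epsilon\le\alpha N^{-1}\log N$. Then $\varphi(z)\le n(1-\epsilon)-1$, and (17) gives $R(r)<1$. For $r\le\lambda\le1$ we have $\lambda-\gamma>1-\lambda$, because $N>6$. Hence

$$R'(\lambda)\le-\sum_{j\ge2}\frac{\operatorname{Re}(\lambda-\lambda_j)-(1-\lambda)}{|\lambda-\lambda_j|^2}<0.$$

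So $R<1$ on $[r,1]$, while $R\le0$ on $[1,\infty)$. By (3), $p'$ has no zero in $[r,\infty)$. Since $P$ is circulant, every $Q_y$ has characteristic polynomial $p'/n$, and therefore $\rho<r$. This proves $G_n(r)\ge1/(2m)$.

Finally, take

$$N_1=\frac\alpha{2\epsilon}\log\frac1\epsilon,\qquad m=\lceil n/N_1\rceil,$$

so that $\min(n,N_1/2)\le N\le N_1$. If $\epsilon_0$ is small enough, then $N_1\ge\max(2N_0,\epsilon^{-1/2})$. For $n\ge N_0$ it follows that $N\ge N_0$ and

$$\alpha N^{-1}\log N\ge\alpha N_1^{-1}\log N_1\ge\epsilon.$$

Thus $G_n(r)\ge\frac14\min(1,N_1/n)$, and the proof of (1) is finished.

**Theorem 3** *There are absolute constants $c_1,c_2>0$ and $n_0$ with the following property. If $n\ge n_0$, $0<r<1-1/n$ and $\epsilon=n(1-r)-1$, then*

$$c_1\min\Big\{1,\frac{r\log(2+1/\epsilon)}{n\epsilon}\Big\}\le G_n(r)\le c_2\min\Big\{1,\frac{r\log(2+1/\epsilon)}{n\epsilon}\Big\}.$$

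The transition is abrupt. A spectral gap bounded away from zero is compatible with $\rho\le r$ exactly when $r\ge1-1/n-O(n^{-2}\log n)$. Improving on the value $1-\rho=1/n$ of independent sampling by any fixed factor already forces a relaxation time at least of order $n$.

The position of the threshold agrees with the exponential approximation for hitting times in rapidly mixing chains; see Aldous [1]. That approximation starts from a mixing time hypothesis, whereas Theorem 3 concerns the eigenvalues alone. Apart from the exact value in Theorem 1, we have not identified the sharp constant when $n(1-r)$ remains bounded and greater than 1.
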